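# How Many Dirac Measurements Does a Sparse Cholesky Factor Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process solvers for PDEs lead to dense kernel matrices built from the measurements $Lu(x)$ of a differential operator $L$. Chen, Owhadi and Schäfer showed that such a matrix has an accurate sparse inverse Cholesky factor if the Dirac measurement $u(x)$ is also included at every collocation point. We ask how many of these Diracs can be dropped when the ordering, the sparsity pattern and the entries of the factor may all be redesigned.

On the polynomial scale, the answer is all or nothing. With $M$ collocation points and $M^\alpha$ evenly spread Diracs, $0<\alpha<1$, every factor with polylogarithmically many entries per column leaves a condition number that grows like a power of $M$. This holds for every $L$, including the Laplacian. With no interior Diracs, the same is true unless $L$ is elliptic. For the matrix of PDE measurements alone, we determine the best condition number for every operator, up to polylogarithmic factors, in terms of the solvability of $Lu=f$. For constant coefficients we find its exact order. The lower bounds rest on one observation: a sparse column usually misses a randomly shifted system of thin corridors, and between the corridors every PDE can be solved almost exactly.

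## 1. Introduction

Gaussian processes (GPs) turn a PDE into a regression problem whose data are the values of a differential operator at collocation points [4]. The cost of this approach lies in a dense kernel matrix, and sparse factors of its inverse are an effective way to reduce that cost [5, 16, 22]. This paper studies which collections of measurements admit such factors.

### 1.1. The context

Chen, Owhadi and Schäfer [5] order the Dirac measurements from coarse to fine and put the derivative measurements after them. For a class of Green's function kernels, they obtain an $\epsilon$-accurate inverse Cholesky factor of the $N\times N$ kernel matrix with $O(\log^d(N/\epsilon))$ entries per column. Their theorem requires a Dirac at every point.

This requirement is not met in their Gauss–Newton iteration, whose *reduced* kernel matrix has no interior Diracs. For that matrix they observe weaker decay under the ordering they try, and yet the computed factor is a good preconditioner. The requirement also fails when $u$ is observed at a few sensors and the PDE is imposed on a much finer set.

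The missing Diracs might be compensated for by a better ordering or pattern, or they might be a real obstruction. To decide this, we study $\kappa_m$, the smallest condition number attainable by *any* factor with at most $m$ nonzero entries per column.

### 1.2. Contributions and organization

Let the kernel have Sobolev order $s$, let $L$ have order $r$, and put $t=s-r$. Let $h$ be the spacing of the collocation points. For fixed, sufficiently large $m$, our results include the following.

| Interior Diracs | Operator | $\kappa_m$ |
|---|---|---|
| spacing $\ell\in[h,h^{t/s}]$ | any | $\asymp(\ell/h)^{2t}$ |
| spacing $\ell\in[h,h^{\varepsilon}]$, $\varepsilon>0$ fixed | elliptic, $r>d/2$ | $\asymp(\ell/h)^{2t}$ |
| none | well-posed elliptic Dirichlet problem, smooth domain | $\asymp1$ |
| none | not elliptic at some point | $\gtrsim h^{-2t/(2t+1)}$ |
| none | heat, wave, transport | $\asymp h^{-2t/(t+1)}$ |

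The lower bounds allow arbitrary boundary measurements and deteriorate only polynomially in $m$. The matching upper bounds in rows 1, 2 and 5 concern the matrix without boundary measurements.

We also prove a general principle for PDE measurements without Diracs. Up to polylogarithmic losses, no sparse factor does better than one that is built from the points and the number $t$ alone.

Section 2 defines the problem and Section 3 explains the two tools. Section 4 states the theorems and Section 5 applies them to Gauss–Newton methods. The longer proofs are in the appendices.

### 1.3. Related work

#### 1.3.1. Sparse factors and screening

Vecchia's approximation [22] relies on the screening effect [20]. Exponential accuracy was proved for Dirac measurements in [16, 17], and for Diracs together with derivatives in [5], which is the work closest to ours. Later papers select patterns greedily [11], combine them with low-rank approximations [12], compress gradient observations [18], and order mixed functionals that include integrals [23]. Collocation matrices have also been treated by block preconditioning [8] and multiscale compression [1]. We know of no earlier lower bound for collocation matrices that covers all orderings and patterns.

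#### 1.3.2. Factor width

A matrix $UU^T$ with at most $m$ nonzeros in each column of $U$ has *factor width* at most $m$ [3]. Limits on approximating the entire positive semidefinite cone by such matrices are studied in [19]. We need bounds for particular matrices.

#### 1.3.3. Sources of the techniques

Our corridors are an instance of the shifting technique of Hochbaum and Maass [9]. Fundamental solutions with uniform bounds, and the use of wave packets to test solvability, come from Hörmander [10]. The auxiliary factor in our upper bounds is of a classical type. It combines interpolating multiscale transforms [6, 7] with operator preconditioning [14], and is related to the difference filters of [21].

## 2. Kernel matrices from PDEs

### 2.1. The measurements

Let $\Omega\subset\mathbb R^d$, $d\ge2$, be a bounded Lipschitz domain. Let $K$ be a kernel with reproducing kernel Hilbert space (RKHS) norm $\|\cdot\|_K$. Given finite sets $Y\subset X\subset\Omega$, consider
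$$
\phi(u)=\big((Lu)|_X,\ u|_Y,\ \phi_\partial(u)\big),\qquad \Theta=K(\phi,\phi)\in\mathbb R^{N\times N}.
$$
Here $\phi_\partial$ is a finite, possibly empty, linearly independent family of bounded real functionals that vanish on $C_c^\infty(\Omega)$. We write $M=\#X$.

The choice $Y=X$ corresponds to the full kernel matrix of [5]. The choice $Y=\emptyset$, with $L$ the linearized PDE, gives its reduced kernel matrix.

We allow complex vectors and functions. The optimal recovery formula reads
$$
\|v\|_\Theta^2:=v^*\Theta^{-1}v=\min\{\|u\|_K^2:\phi(u)=v\}. \tag{2.1}
$$

### 2.2. The best sparse factor

**Definition 2.1.** A nonzero real matrix $U$ with $N$ rows is *$m$-sparse* if each column has at most $m$ nonzero entries. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of $UU^T\Theta$. We define
$$
\kappa_m=\inf\{\lambda_N/\lambda_1:\ U\text{ is }m\text{-sparse}\}.
$$

The matrix $U$ need not be triangular and may have any number of columns. After rescaling $U$ so that $\lambda_N=1$, we have
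$$
\lambda_1^{1/2}\|v\|_\Theta\le|U^Tv|\le\|v\|_\Theta\quad\text{for all }v. \tag{2.2}
$$

## 3. What a sparse factor can detect

### 3.1. The case of Dirac measurements

Fix $\delta\in(0,1)$. A finite subset $Z$ of a set $\mathcal M$ is *$\ell$-homogeneous* if its points are at least $\delta\ell$ apart and every point of $\mathcal M$ is within $\ell$ of $Z$.

**Proposition 3.1.** *Let $\mathcal M$ be $\overline\Omega$ or a smooth closed hypersurface, of dimension $d'$, and let $\sigma>d'/2$. Let $Z\subset\mathcal M$ be $\ell$-homogeneous, with $\ell$ small. There is an $O(1)$-sparse matrix $V$, upper triangular in the maximin ordering, such that*
$$
|V^Tv|\asymp\min\{\|f\|_{H^\sigma(\mathcal M)}:f|_Z=v\}.
$$
*The constants depend only on $\mathcal M,\sigma,\delta$.*

Each column records the error of predicting one value from nearby values on a coarser level. The proof is in Appendix B.

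### 3.2. The case of PDE measurements

Sparsity enters our lower bounds only through the next lemma.

**Lemma 3.2.** *Let $U$ be $m$-sparse and let $v$ be a vector. Let $\tilde v$ be a random vector with $\mathbb P(\tilde v_i\ne v_i)\le1/(2m)$ for every $i$. Then*
$$|U^Tv|^2\le2\,\mathbb E|U^T\tilde v|^2.$$

*Proof.* By the union bound, $\tilde v$ agrees with $v$ on the support of a given column $U_j$ with probability at least $1/2$. Hence $\mathbb E|U_j^T\tilde v|^2\ge\frac12|U_j^Tv|^2$. Sum over $j$. ∎

For an illustration in one dimension, prescribe $u''=1$ on a grid of spacing $h$ and $u=0$ on a grid of spacing $\ell\gg h$. A function that fits these data must oscillate on the scale $h$, so its norm is very large.

Now take one parabola around each coarse point, and join consecutive parabolas inside randomly placed windows of width about $\ell/(2m)$. This function varies only on the scale $\ell/m$, and it fits each individual datum with high probability. By Lemma 3.2 and (2.2), a sparse factor cannot assign the original data a much larger norm than this random function has. It therefore underestimates their true norm. Appendix C carries out the construction for every operator.

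## 4. Theoretical study

### 4.1. Set-up

**Operator.** Let $L=\sum_{|\gamma|\le r}a_\gamma D^\gamma$, $r\ge1$. The coefficients are real and smooth on $\mathbb R^d$, and are bounded together with all their derivatives. Put
$$p(x,\xi)=\sum_{|\gamma|=r}a_\gamma(x)\xi^\gamma .$$
We assume that the order is $r$ everywhere, meaning that $p(x,\cdot)\not\equiv0$ for all $x\in\overline\Omega$. The operator is *elliptic at $x$* if $p(x,\xi)\neq0$ for all real $\xi\ne0$.

**Kernel.** Write $\|\cdot\|_\sigma$ for the norm of $H^\sigma(\Omega)$. The RKHS of $K$ is $H^s(\Omega)$, with an equivalent norm, and
$$t:=s-r>d/2.$$
The order $s$ may be fractional. A Matérn kernel of smoothness $\nu$ has $s=\nu+d/2$.

**Points.** The set $X$ is $h$-homogeneous in $\overline\Omega$ and has distance at least $\delta h$ from $\partial\Omega$. Thus $M\asymp h^{-d}$. We take $h$ sufficiently small.

Positive constants $c,C,\beta,m_0$ may depend on $\Omega,K,L,\delta$ and on the fixed quantities $\varepsilon,\varphi$ below. They do not depend on $h,\ell,m,U,\phi_\partial$ or the point sets.

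### 4.2. Theory

We first keep some of the Diracs.

**Theorem 4.1 (Some Diracs).** *Fix $\varepsilon\in(0,1]$. Let $Y$ be $\ell$-homogeneous in $\overline\Omega$, with $h\le\ell\le h^\varepsilon$.*

*(a) For every $m\le h^{-\beta}$,*
$$
\kappa_m\ge c\,m^{-2s-d}\min\{(\ell/h)^{2t},\ \ell^{-2r}\}.
$$

*(b) If $r>d/2$ and $L$ is elliptic at some point, the minimum in (a) can be replaced by $(\ell/h)^{2t}$.*

*(c) If $\phi_\partial$ is empty, an upper triangular factor gives $\kappa_{m_0}\le C(\ell/h)^{2t}$. When $\ell=h$, this also holds if $\phi_\partial$ consists of the Diracs on an $h$-homogeneous subset of $\partial\Omega$.*

The proof, in Appendix D.1, follows the illustration in Section 3.2.

Next we remove all Diracs. Define the *solvability modulus*
$$
\Lambda(h)=1+\sup_{\|f\|_t\le1}\ \inf_{u\in H^s(\Omega)}\big(\|u\|_s+h^{-t}\|f-Lu\|_0\big).
$$
This quantity involves neither points nor matrices. It is bounded if $L$ maps $H^s(\Omega)$ onto $H^t(\Omega)$. Let $K_t$ be the reproducing kernel of $H^t(\Omega)$.

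**Theorem 4.2 (Sparse factors see only the order of $L$).** *Let $Y$ and $\phi_\partial$ be empty, and put $b_0=2r+2(r+2)t$. For every $m\ge1$ and every $m$-sparse $U$,*
$$
UU^T\preceq\Theta^{-1}\quad\Longrightarrow\quad UU^T\preceq Cm^{b_0}\log(1/h)\,K_t(X,X)^{-1}. \tag{4.1}
$$
*Moreover, for every $m\ge m_0$,*
$$
\frac{c\,\Lambda(h)^2}{m^{b_0}\log(1/h)}\le\kappa_m\le C\Lambda(h)^2. \tag{4.2}
$$
*The upper bound is achieved by a triangular factor that does not depend on the coefficients of $L$.*

The proof, in Appendix D.2, applies the corridor construction to each frequency band. The next theorem shows that any failure of ellipticity has a polynomial cost, whatever the boundary measurements are.

**Theorem 4.3 (Ellipticity is necessary).** *Let $m\le h^{-\beta}$.*

*(a) If $Y=\emptyset$ and $L$ is not elliptic at some point of $\overline\Omega$, then*
$$\kappa_m\ge c\,m^{-2r}h^{-2t/(2t+1)}.$$

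*(b) Suppose that, on some nonempty open subset of $\Omega$, a smooth real function $\varphi$ satisfies $p(x,\nabla\varphi)=0$ and $\nabla\varphi\ne0$. Then for every $Y\subset X$, every $m$-sparse $U$ and every $1\le j\le N$,*
$$
\frac{\lambda_j}{\lambda_N}\le C\,m^{2r}\Big(\frac{j+\#Y}{M}\Big)^{\frac{2t}{d(t+1)}}. \tag{4.3}
$$

The hypothesis of (b) holds for second-order parabolic operators, with $\varphi$ the time coordinate. By the method of characteristics, it also holds whenever $p(x,\xi)=0$ and $\nabla_\xi p(x,\xi)\ne0$ for some $x\in\Omega$ and real $\xi\ne0$. This includes wave and transport operators. The proof is in Appendix D.3.

For constant coefficients the exponent can be computed. Put
$$
P(\xi)=\sum_\gamma a_\gamma(i\xi)^\gamma,\qquad \widetilde P(\xi)=\Big(\sum_\gamma|D^\gamma P(\xi)|^2\Big)^{1/2}.
$$
For $k\ge1$, the function $\min_{|\xi|=k}\widetilde P(\xi)$ is semialgebraic and lies between $c$ and $Ck^r$. It is therefore comparable to $k^{r-\tau}$ for some $\tau\in[0,r]$, the *loss of derivatives*. Elliptic operators have $\tau=0$. The heat, wave and transport operators have $\tau=1$.

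**Theorem 4.4 (Exact order).** *Let $L$ have constant coefficients, and let $Y$ and $\phi_\partial$ be empty. For $m_0\le m\le h^{-\beta}$,*
$$
c\,m^{-2r}h^{-\frac{2t\tau}{t+\tau}}\le\kappa_m\le C\,h^{-\frac{2t\tau}{t+\tau}}.
$$
*The lower bound remains true for arbitrary $\phi_\partial$.*

The proof is in Appendix D.4. Well-posed elliptic problems have no such obstruction.

**Proposition 4.5.** *Let $\partial\Omega$ be smooth, let $Y=\emptyset$, and let $\phi_\partial$ be the Diracs on an $h$-homogeneous subset of $\partial\Omega$. Suppose that $u\mapsto(Lu,u|_{\partial\Omega})$ maps $H^s(\Omega)$ onto $H^t(\Omega)\times H^{s-1/2}(\partial\Omega)$. Then $\kappa_{m_0}\le C$, with a triangular factor that does not depend on the coefficients of $L$.*

*Proof.* The map is bounded and has a bounded right inverse. By (2.1), $\|(v,g)\|_\Theta$ is comparable to the least $H^t(\Omega)$ norm of an interpolant of $v$ plus the least $H^{s-1/2}(\partial\Omega)$ norm of an interpolant of $g$. Apply Proposition 3.1 to each term and form the block diagonal factor. ∎

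The hypothesis holds if $L$ has order two, is elliptic on $\overline\Omega$, and has a uniquely solvable Dirichlet problem [13].

**Corollary 4.6 (All or nothing).** *Let $h\to0$. Suppose that $Y$ is empty throughout, or is $h^\alpha$-homogeneous for a fixed $\alpha\in(0,1]$. If $m=M^{o(1)}$ and $\kappa_m=M^{o(1)}$, then one of the following holds:*

1. *$\alpha=1$;*
2. *$Y$ is empty and $L$ is elliptic on all of $\overline\Omega$.*

*In both cases, bounded $m$ and bounded $\kappa_m$ are attained under the hypotheses of Theorem 4.1(c) and Proposition 4.5, respectively.*

*Proof.* Theorem 4.1(a) excludes $0<\alpha<1$. Theorem 4.3(a) excludes the non-elliptic case with $Y=\emptyset$. ∎

**Remark 4.7.** The lower bounds in Theorems 4.1, 4.3 and 4.4 hold under weaker assumptions in two respects.

First, only entries in the rows of $(Lu)|_X$ need to count towards $m$. The random vector in Appendix C always agrees with its target in the other rows.

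Second, the inequality $\|u\|_K\le C\|u\|_s$ is used only for $u\in C_c^\infty(\Omega)$. These bounds therefore also cover the Green's function kernels of [5], whose RKHS is $H_0^s(\Omega)$. ◊

## 5. Consequences for second order optimization methods

### 5.1. Reduced kernel matrices

The three experiments in [5] have elliptic linearizations. They are a semilinear elliptic equation, the Monge–Ampère equation near a uniformly convex function, and Burgers' equation *after* discretization in time. Theorem 4.3 shows that this common feature matters.

Suppose instead that viscous Burgers' equation is collocated in space-time, as in [4], and linearized at a smooth state. Then $d=r=2$, and the Matérn kernel with $\nu=7/2$ gives $t=5/2$. By (4.3), the reduced kernel matrix satisfies
$$
\kappa_m\ge c\,m^{-4}M^{5/7}\qquad(m\le h^{-\beta}).
$$
Algorithm 2 of [5], with radius parameter $\rho$, has $O(\rho^d)$ PDE entries per column. By Remark 4.7 it obeys this bound, so its condition number grows polynomially for every polylogarithmic $\rho$.

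### 5.2. Accuracy and low-rank corrections

The Kullback–Leibler error minimized in [5] equals $\frac12\sum_j(\lambda_j-1-\log\lambda_j)$. If it is at most one, then $\lambda_N/\lambda_1$ is bounded by an absolute constant. Outside the two cases of Corollary 4.6, this accuracy therefore requires $m\ge M^c$.

For the operators in Theorem 4.3(b), a bounded condition number with polylogarithmic $m$ requires at least $M/\operatorname{polylog}M$ Diracs, wherever they are placed.

Nor is the obstruction confined to a few eigenvalues. Appending $j-1$ dense columns to $U$ cannot raise the smallest eigenvalue above $\lambda_j$, and cannot lower the largest. By (4.3), a positive semidefinite correction of rank $M^{1-\varepsilon}$ to the preconditioner of the reduced matrix still leaves polynomial growth.

## 6. Conclusions

On the polynomial scale, the assumption of a Dirac at every point in [5] can be relaxed only by removing the interior Diracs altogether, and only for elliptic operators. In particular, adding observations of $u$ to an elliptic problem can destroy the existence of a good sparse factor.

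The results have limits. The powers of $m$ are not optimized, so the bounds are asymptotic. They concern spectra and do not by themselves give iteration counts. Our upper bounds use explicit factors, and we do not prove that the Kullback–Leibler minimizer attains them. Finally, the lower bounds apply to one sparse factor of $\Theta^{-1}$. They do not exclude fast methods based on products of factors, auxiliary variables or time stepping.

## Appendix A. Sampling and local interpolation

Let $\mathcal M,d',Z,\ell$ be as in Proposition 3.1. In A.1 and Appendix B, norms are taken on $\mathcal M$. Functions on $\Omega$ are extended to $\mathbb R^d$ by Stein's operator, which is bounded on every $H^\sigma$, $\sigma\ge0$.

### A.1. Dirac measurements

Apply the rescaled Sobolev embedding on the disjoint balls $B(z,\delta\ell/2)$ and sum. This gives
$$
\ell^{d'/2}\big|f|_Z\big|\le C\big(\|f\|_0+\ell^b\|f\|_b\big),\qquad b>d'/2. \tag{A.1}
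$$

**Lemma A.1.** *Fix an integer $n>d'/2$. For $\ell$ below a constant $\ell_*$, there are smooth functions $\psi_z$, supported in $B(z,C\ell)$, such that $I_Zv=\sum_zv_z\psi_z$ interpolates $v$ on $Z$ and*
$$
\|I_Zv\|_a\le C\ell^{d'/2-a}|v|,\qquad \|f-I_Zf\|_a\le C\ell^{b-a}\|f\|_b \tag{A.2}
$$
*for $0\le a\le b\le n$ and $b>d'/2$.*

*Proof.* First let $\mathcal M=\overline\Omega$. By local polynomial reproduction [24, Theorem 3.14], a polynomial of degree less than $n$ is bounded on $\Omega\cap B(z,2\ell)$ by a constant times its maximum on $Z\cap B(z,C\ell)$. The first set contains a ball of radius $c\ell$, and the second has $O(1)$ points. Thus the least-squares polynomial fit $\pi_zv$ on the second set is uniformly stable and reproduces these polynomials.

Take a smooth partition of unity $\eta_z$ at scale $\ell$, subordinate to the balls $B(z,2\ell)$. Take bumps $\zeta_z$ at scale $\ell$, supported in $B(z,\delta\ell/2)$, with $\zeta_z(z)=1$. Put
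$$
\Pi v=\sum_z\eta_z\,\pi_zv,\qquad I_Zv=\Pi v+\sum_z\big(v_z-\Pi v(z)\big)\zeta_z .
$$
Scaling and bounded overlap give the first estimate for integer $a$. The Bramble–Hilbert lemma, on balls of radius $C\ell$, gives $\|f-\Pi f\|_a\le C\ell^{n-a}\|f\|_n$ for $a=0,n$. By (A.1), the correction term obeys the same bound. Interpolation gives the intermediate values of $a$.

For $b<n$, split the extension of $f$ at frequency $1/\ell$. Apply the case $b=n$ to the low-frequency part. Apply the first estimate and (A.1) to the high-frequency part.

On a hypersurface, construct $\Pi$ in finitely many charts, combine the pieces with a fixed partition of unity, and make the same correction. ∎

In particular, we recover the estimate for functions with scattered zeros (compare [15]):
$$
f|_Z=0\quad\Longrightarrow\quad\|f\|_0\le C\ell^b\|f\|_b,\qquad b>d'/2. \tag{A.3}
$$

### A.2. PDE measurements

Write $[f]=(f|_X,0,0)\in\mathbb C^N$. Fix $\eta\in C_c^\infty(B(0,1/2))$ equal to one near the origin.

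**Lemma A.2.** *For $v\in\mathbb C^X$ and $f\in H^t(\Omega)$,*
$$
\|(v,0,0)\|_\Theta\le Ch^{d/2-t}|v|,\qquad \|[f]\|_\Theta\le C\big(h^{-t}\|f\|_0+\|f\|_t\big). \tag{A.4}
$$
*If $u\in H^s(\Omega)$ and $Lu=f$ on $X$, then*
$$
\|f-Lu\|_0\le Ch^t\big(\|f\|_t+\|u\|_s\big). \tag{A.5}
$$

*Proof.* For each $x\in X$, choose $\gamma$ with $|\gamma|=r$ and $|a_\gamma(x)|\ge c$. Set
$$
u_x(x')=\frac{(x'-x)^\gamma}{\gamma!\,a_\gamma(x)}\,\eta\Big(\frac{x'-x}{\delta h}\Big).
$$
These functions have disjoint compact supports in $\Omega$, vanish on $X$, and satisfy $Lu_x(x)=1$. Hence $u=\sum_xv_xu_x$ has $\phi(u)=(v,0,0)$.

Scaling gives $\|u\|_j\le Ch^{d/2+r-j}|v|$ for integers $j\ge0$, and interpolation gives the same bound for $j=s$. This proves the first inequality in (A.4). The second follows from (A.1). Finally, (A.5) is (A.3) applied to $f-Lu$. ∎

## Appendix B. Proof of Proposition 3.1

Fix an integer $n>\sigma$ and a ratio $\Gamma\ge2$, to be chosen below. Put $\ell_j=\Gamma^{J-j}\ell$ for $0\le j\le J$, where $J$ is maximal subject to $2\ell_0\le\ell_*$. Here $\ell_*$ is the constant of Lemma A.1 with $\delta/2$ in place of $\delta$.

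The maximin ordering repeatedly selects a point farthest from those already selected. For $j<J$, let $Z_j$ consist of the first point and all points selected at distance at least $\ell_j$. Put $Z_J=Z$. These sets are nested initial segments of the ordering. Each has separation at least $\delta\ell_j$ and fill distance at most $2\ell_j$. Thus (A.2) holds for $I_j=I_{Z_j}$, with constants independent of $\Gamma$.

Set $F_{-1}=0$ and
$$
F_j=I_j(v|_{Z_j}),\qquad e_j=(v-F_{j-1})|_{Z_j},\qquad z_j=\ell_j^{d'/2-\sigma}|e_j|.
$$
The vector $e_j$ vanishes on $Z_{j-1}$, where $Z_{-1}=\emptyset$. For $z\in Z_j\setminus Z_{j-1}$, define $(V^Tv)_z=\ell_j^{d'/2-\sigma}e_j(z)$. Then $V$ is upper triangular and $O(1)$-sparse, and $|V^Tv|^2=\sum_jz_j^2$.

*An interpolant of small norm.* We have $F_j=I_jF_{j-1}+I_je_j$. By (A.2), the numbers $y_j=\ell_j^{n-\sigma}\|F_j\|_n$, with $y_{-1}=0$, satisfy
$$
y_j\le C_0\Gamma^{\sigma-n}y_{j-1}+C_0z_j.
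$$
Choose $\Gamma$ so that $C_0\Gamma^{\sigma-n}\le1/2$. Then $\sum y_j^2\le C\sum z_j^2$. Again by (A.2),
$$
\ell_j^{a-\sigma}\|F_j-F_{j-1}\|_a\le C(y_{j-1}+z_j),\qquad a=0,n.
$$
The discrete J-method for $H^\sigma=(L^2,H^n)_{\sigma/n,2}$ [2, Chapter 3] now gives
$$
\|I_Zv\|_\sigma\le C|V^Tv|. \tag{B.1}
$$

*Every interpolant has at least this norm.* Let $f|_Z=v$. Choose $\epsilon>0$ with $d'/2<\sigma-\epsilon<\sigma+\epsilon\le n$. By (A.1) and (A.2),
$$z_j\le C\ell_j^{\pm\epsilon}\|f\|_{\sigma\pm\epsilon}.$$
For $j=0$ this uses $\ell_0\asymp1$. Since $e_j$ is linear in $f$,
$$
z_j\le C\ell_j^{-\epsilon}\inf_{f=f_1+f_2}\big(\|f_1\|_{\sigma-\epsilon}+\ell_j^{2\epsilon}\|f_2\|_{\sigma+\epsilon}\big).
$$
The discrete K-method for $H^\sigma=(H^{\sigma-\epsilon},H^{\sigma+\epsilon})_{1/2,2}$ gives $\sum z_j^2\le C\|f\|_\sigma^2$. ∎

## Appendix C. The corridor estimate

We use the following consequence of [10, Theorem 3.1.1].

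**Theorem C.1 (Hörmander).** *A constant-coefficient operator with nonzero symbol $P$ of degree at most $r$ has a fundamental solution $\mathcal E$ such that, for every $\zeta\in C_c^\infty(\mathbb R^d)$,*
$$|\widehat{\zeta\mathcal E}(\xi)|\le C/\widetilde P(\xi).$$
*The constant depends only on $\zeta,d,r$.*

Let $U$ be $m$-sparse with $UU^T\preceq\Theta^{-1}$. Define
$$
q(f)=|U^T[f]|,\qquad A=\sup_{\|f\|_t\le1}q(f).
$$
By (A.4), $A\le Ch^{-t}$. For $k\ge1$ and integers $j\ge0$, put
$$
\|f\|_{j,k}^2=\sum_{|\gamma|\le j}k^{-2|\gamma|}\|D^\gamma f\|_{L^2(\mathbb R^d)}^2 .
$$
We write $\|f\|_{j,k,Q}$ for the same norm on a cube $Q$. Note that $\|f\|_{H^\sigma(\mathbb R^d)}\le Ck^\sigma\|f\|_{j,k}$ for $0\le\sigma\le j$.

**Proposition C.2.** *Let $f\in\bigcap_jH^j(\mathbb R^d)$ and put $R=4dm/k$. Assume one of the following:*

*(i) $Y$ and $\phi_\partial$ are empty.*

*(ii) $f\in C_c^\infty(\Omega)$, and its support is more than $\sqrt dR$ away from $Y\cup\partial\Omega$.*

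*(iii) $f\in C_c^\infty(\Omega)$, its support is more than $\sqrt dR$ away from $\partial\Omega$, and the points of $Y$ are more than $\sqrt dR$ apart.*

*Put $\mu=m^r$ in cases (i) and (ii), and $\mu=m^{r+d/2}$ in case (iii). If $\theta:=m\mu/k\le1$, then for every integer $n\ge1$,*
$$
q(f)\le C_nk^t(\mu+A\theta^n)\,\|f\|_{\lceil s\rceil+nr,\,k}. \tag{C.1}
$$

*Proof.* **Step 1: the corridors.** Choose $\omega$ uniformly from $\{1,\dots,2dm\}$. Tile $\mathbb R^d$ by closed cubes of side $R$ with vertices in
$$(2\omega/k)(1,\dots,1)+R\mathbb Z^d.$$
The *corridor* is the set of points at distance less than $1/k$ from a face. For a fixed point, each coordinate puts it in the corridor for at most one value of $\omega$. The point therefore lies in the corridor with probability at most $d/(2dm)=1/(2m)$.

For each cube $Q$ meeting $\overline\Omega$, choose $\chi_Q\in C_c^\infty(\operatorname{int}Q)$ with $|D^\gamma\chi_Q|\le C_\gamma k^{|\gamma|}$. Require that $\chi_Q=1$ near every point of $Q$ outside the corridor.

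**Step 2: local solutions.** Pick $x_Q\in Q\cap\overline\Omega$ and let
$$L_Q=\sum_{|\gamma|=r}a_\gamma(x_Q)D^\gamma .$$
By compactness, the symbols of these operators satisfy $\widetilde P\ge c$ uniformly. Apply Theorem C.1 with $\zeta=1$ on $B(0,2\sqrt d)$, and rescale by $R$. We obtain a convolution operator $G_Q$, of norm at most $CR^r$ on $L^2(\mathbb R^d)$, such that
$$L_QG_Qg=g\ \text{ on }Q\qquad\text{whenever }\operatorname{supp}g\subset Q.$$
Since $G_Q$ commutes with derivatives, it has the same bound in every norm $\|\cdot\|_{j,k}$.

Put $W_Qg=G_Q(\chi_Qg)$. In case (iii), $Q$ contains at most one point $y\in Y$. If it contains one, subtract from $W_Qg$ the constant $G_Q(\chi_Qg)(y)$. Because $L_Q$ annihilates constants, $L_QW_Qg=\chi_Qg$ on $Q$ in all cases.

For $j>d/2$, the rescaled Sobolev embedding bounds the subtracted constant by $Ck^{d/2}R^r\|g\|_{j,k,Q}$. Its norm on $Q$ is $R^{d/2}$ times its modulus, and $kR=4dm$. Thus in all cases
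$$
\|W_Qg\|_{j,k,Q}\le C_j\mu k^{-r}\|g\|_{j,k,Q},\qquad j>d/2. \tag{C.2}
$$

**Step 3: variable coefficients.** Define
$$
Tg=\sum_Q\chi_QW_Qg,\qquad Eg=\sum_Q\chi_Q(L_Q-L)W_Qg .
$$
At every point of $\overline\Omega$ outside the corridor, $LTg=g-Eg$.

On $Q$, the top-order coefficients of $L_Q-L$ are $O(R)=O(m/k)$. Their derivatives, and the lower-order coefficients with their derivatives, are bounded. Hence
$$
\|(L_Q-L)g\|_{j,k,Q}\le C_j\,mk^{r-1}\|g\|_{j+r,k,Q}.
$$
Combining this with (C.2) and summing squares over the cubes gives, for $j>d/2$,
$$
\|Tg\|_{j,k}\le C_j\mu k^{-r}\|g\|_{j,k},\qquad \|Eg\|_{j,k}\le C_j\theta\|g\|_{j+r,k}.
$$
Set $u=T(I+E+\dots+E^{n-1})f$. By telescoping, $Lu+E^nf=f$ on $\overline\Omega$ outside the corridor. Since $\theta\le1$,
$$
\|u\|_s\le C_n\mu k^t\|f\|_{\lceil s\rceil+nr,k},\qquad \|E^nf\|_t\le C_n\theta^nk^t\|f\|_{\lceil s\rceil+nr,k}. \tag{C.3}
$$

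**Step 4: averaging.** The operators $T$ and $E$ act cube by cube. Thus $u$ is supported in the cubes that meet $\operatorname{supp}f$. In cases (ii) and (iii), it follows that $u\in C_c^\infty(\Omega)$. Moreover $u|_Y=0$: in case (ii) by the support condition, and in case (iii) by the subtraction in Step 2.

The random vector $\tilde v=\phi(u)+[E^nf]$ can therefore differ from $[f]$ only in the PDE measurements located in the corridor. By (2.1),
$$|U^T\tilde v|\le C\|u\|_s+A\|E^nf\|_t.$$
Lemma 3.2 and (C.3) now give (C.1). ∎

We will often have $k\ge h^{-\varepsilon}$ for a fixed $\varepsilon>0$. In that case take $\beta=\varepsilon/(2r+d+2)$. For $m\le h^{-\beta}$ we get $\theta\le h^{\varepsilon/2}$. Choosing $n\ge2t/\varepsilon$ gives $A\theta^n\le C$, and so
$$
q(f)\le C\mu k^t\|f\|_{j_0,k} \tag{C.4}
$$
for a fixed integer $j_0$.

## Appendix D. Proofs of the main theorems

In each lower bound we normalize $\lambda_N=1$. Then (2.2) gives
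$$
\lambda_N/\lambda_1\ge\|[f]\|_\Theta^2/q(f)^2. \tag{D.1}
$$
Let $L^*$ be the formal adjoint of $L$. For $f\in C_c^\infty(\Omega)$, let $u_f$ be the minimizer in (2.1) with data $[f]$. Then $\|u_f\|_s\le C\|[f]\|_\Theta$ and $u_f|_Y=0$. Integration by parts and (A.5) give
$$
\|f\|_0^2\le Ch^t\big(\|f\|_t+\|u_f\|_s\big)\|f\|_0+|\langle u_f,L^*f\rangle|. \tag{D.2}
$$

### D.1. Proof of Theorem 4.1

**(a)** Fix $f\in C_c^\infty(\Omega)$ with $\|f\|_0=1$. Take $k=5d^{3/2}m/(\delta\ell)$. Then $k\ge h^{-\varepsilon}$ and $\sqrt dR<\delta\ell$. For small $h$, case (iii) of Proposition C.2 applies, and (C.4) gives
$$
q(f)\le Cm^{s+d/2}\ell^{-t}. \tag{D.3}
$$
Since $u_f$ vanishes on $Y$, (A.3) gives $\|u_f\|_0\le C\ell^s\|u_f\|_s$. By (D.2),
$$
1\le Ch^t+C(h^t+\ell^s)\|u_f\|_s .
$$
Hence $\|[f]\|_\Theta\ge c\min\{h^{-t},\ell^{-s}\}$. Combine this with (D.1) and (D.3).

**(b)** Fix an integer $n$ with $nr\varepsilon\ge t$. Ellipticity is an open condition, so there are balls $B_0\Subset\dots\Subset B_n\Subset\Omega$ with $L$ elliptic on $\overline{B_n}$. Choose the function $f$ of part (a) with support in $B_0$.

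Let $\zeta_i\in C_c^\infty(B_{i+1})$ equal one on $B_i$. Since $r>d/2$, (A.3) applies to $\zeta_iu_f$ with $b=r$. Together with the interior elliptic estimate, it gives
$$
\|u_f\|_{L^2(B_i)}\le C\ell^r\|\zeta_iu_f\|_r\le C\ell^r\big(\|Lu_f\|_0+\|u_f\|_{L^2(B_{i+1})}\big).
$$
By (A.5), $\|Lu_f\|_0\le C+Ch^t\|u_f\|_s$. Iterating $n$ times and using $\ell^{nr}\le h^t$, we obtain
$$
\|u_f\|_{L^2(B_0)}\le C\ell^r+Ch^t\|u_f\|_s .
$$
Now (D.2) gives $1\le C(h^t+\ell^r)+Ch^t\|u_f\|_s$. Thus $\|[f]\|_\Theta\ge ch^{-t}$, and (D.1) and (D.3) finish the proof.

**(c)** Let $V$ and $I_Y$ be as in Appendix B, with $Z=Y$ and $\sigma=s$. For data $(v,g)\in\mathbb C^X\times\mathbb C^Y$, define
$$
e=v-(LI_Yg)|_X,\qquad U^T(v,g)=\big(h^{d/2}\ell^{-t}e,\ V^Tg\big).
$$
This factor is $O(1)$-sparse. It is upper triangular when the Diracs are ordered first. Since $(v,g)=\phi(I_Yg)+(e,0)$, (B.1) and (A.4) give
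$$
\|(v,g)\|_\Theta\le C|V^Tg|+Ch^{d/2-t}|e|\le C(\ell/h)^t|U^T(v,g)|.
$$
Conversely, suppose $\phi(u)=(v,g)$. Then $|V^Tg|\le C\|u\|_s$, and $e$ is the restriction of $L(u-I_Yu)$ to $X$. By (A.1) and (A.2),
$$
h^{d/2}|e|\le C\big(\|u-I_Yu\|_r+h^t\|u-I_Yu\|_s\big)\le C\ell^t\|u\|_s.
$$
Hence $|U^T(v,g)|\le C\|(v,g)\|_\Theta$, which proves the bound.

If $\ell=h$ and there are boundary Diracs, add their locations to $Y$. The enlarged set is $h$-homogeneous in $\overline\Omega$, and the same proof applies. ∎

### D.2. Proof of Theorem 4.2

**Proof of (4.1).** We must show that $A^2\le Cm^{b_0}\log(1/h)$. Fix an integer $n>(r+2)t$. Put $k_i=2^iBm^{r+2}$, where $B\ge1$ will be chosen below. Let $J\ge0$ be the least integer with $k_J\ge1/h$, so that $J\le C\log(1/h)$.

Let $\|f\|_t\le1$. Decompose the extension of $f$ by sharp Fourier cutoffs:
$$f=f_0+f_1+\dots+f_J+f_\infty .$$
Here $f_0$ has frequencies $|\xi|\le k_0$, and $f_i$ has frequencies $k_{i-1}<|\xi|\le k_i$ for $1\le i\le J$. By (A.4), $q(f_\infty)\le C$.

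Apply case (i) of Proposition C.2 to $f_i$ with $k=k_i$. We have $\|f_i\|_{j,k_i}\le C_j\|f_i\|_{L^2}\le C_j$. Also $\theta_i=(2^iBm)^{-1}$, so $k_i^t\theta_i^n\le(2^iB)^{t-n}$. Therefore
$$
q(f_i)\le Cm^rk_i^t\|f_i\|_{L^2}+CA(2^iB)^{t-n}.
$$
Since $\sum_{i=1}^Jk_i^{2t}\|f_i\|_{L^2}^2\le C$, summation and Cauchy–Schwarz give
$$
A\le Cm^r\big(k_0^t+\sqrt J\big)+CB^{t-n}A,
$$
with $C$ independent of $B$. As $A$ is finite, a large fixed $B$ lets us absorb the last term. This proves (4.1).

**Proof of (4.2).** Put $\Lambda_X=\sup_{\|f\|_t\le1}\|[f]\|_\Theta$. Let $V$ be the factor of Proposition 3.1 with $Z=X$ and $\sigma=t$. Since $L:H^s(\Omega)\to H^t(\Omega)$ is bounded,
$$
c|V^Tv|\le\|v\|_\Theta\le C\Lambda_X|V^Tv|.
$$
Thus $\Lambda_X\ge c$ and $\kappa_{m_0}\le C\Lambda_X^2$. For any $m$-sparse $U$, (D.1) gives $\lambda_N/\lambda_1\ge\Lambda_X^2/A^2$.

It remains to show that $\Lambda_X\asymp\Lambda(h)$. For any $u\in H^s(\Omega)$, write $[f]=\phi(u)+[f-Lu]$. By (A.4),
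$$
\|[f]\|_\Theta\le C\big(\|u\|_s+h^{-t}\|f-Lu\|_0+\|f\|_t\big),
$$
so $\Lambda_X\le C\Lambda(h)$. In the other direction, take $u$ to be the minimizer in (2.1) with data $[f]$. Then (A.5) gives $\Lambda(h)\le C(1+\Lambda_X)\le C\Lambda_X$. ∎

### D.3. Proof of Theorem 4.3

**Lemma D.1.** *Let $\varphi$ be smooth and real, with $\nabla\varphi\ne0$, near a fixed compact set $S$. For $h\le w\le1$, put*
$$
k=(h^tw)^{-1/(t+1)},\qquad\text{so that}\qquad kw=(kh)^{-t}=(w/h)^{t/(t+1)}.
$$
*Suppose $(S\cap\Omega)\setminus Y$ contains $j$ disjoint open balls $B(x_i,2w)$ on which $|p(x,\nabla\varphi)|\le C_1/(kw)$. Then every $m$-sparse $U$ with $m\le h^{-\beta}$ satisfies*
$$\lambda_j/\lambda_N\le Cm^{2r}(kw)^{-2}.$$
*The constant may depend on $C_1$ and $S$, but not on $j$ or $w$.*

*Proof.* We may assume $kw\ge C_2m$ for a large constant $C_2$. Otherwise the conclusion follows from $\lambda_j\le\lambda_N$.

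Let $n=\lceil s/2\rceil$. For a unit vector $(c_1,\dots,c_j)\in\mathbb C^j$, set
$$
g=e^{\mathrm ik\varphi}\sum_{i=1}^jc_i\,w^{-d/2}\eta\Big(\frac{x-x_i}{w}\Big),\qquad f=k^{-2n}(-\Delta)^ng.
$$
The summands have disjoint supports. A derivative of the exponential costs a factor $O(k)$, and any other derivative costs $O(1/w)$. The term of highest degree in $k$ in $L^*g$ is $(-\mathrm ik)^rp(x,\nabla\varphi)g$. Leibniz' rule therefore gives, for every fixed $l$,
$$
\|g\|_{l,k}+\|f\|_{l,k}\le C_l,\qquad \|L^*g\|_{l,k}\le\frac{C_lk^r}{kw},\qquad \big\|f-|\nabla\varphi|^{2n}g\big\|_0\le\frac C{kw}.
$$
In particular, $\|f\|_0\asymp1$ and $\|f\|_t\le Ck^t$.

The commutator of $L^*$ and $\Delta^n$ has order at most $2n+r-1$. With norms on $\mathbb R^d$, it follows that
$$
\|L^*f\|_{H^{-s}}\le Ck^{-2n}\big(\|L^*g\|_{H^{2n-s}}+\|g\|_{H^{2n+r-1-s}}\big)\le\frac{Ck^{-t}}{kw}=Ch^t.
$$
Now (D.2) gives $c\le C(kh)^t+Ch^t\|u_f\|_s$. Since $(kh)^t\le1/C_2$, we obtain
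$$\|[f]\|_\Theta\ge ch^{-t}.$$

The support of $f$ is at least $w$ away from $Y\cup\partial\Omega$, and $w>\sqrt dR$ when $C_2$ is large. Also $k\ge h^{-t/(t+1)}$. Case (ii) of Proposition C.2 and (C.4) give $q(f)\le Cm^rk^t$.

The map $(c_i)\mapsto[f]$ is linear, and it is injective by the lower bound above. On its $j$-dimensional range,
$$|U^Tv|^2\le Cm^{2r}(kh)^{2t}\|v\|_\Theta^2.$$
The Courant–Fischer theorem finishes the proof. ∎

**Proof of Theorem 4.3(a).** Let $p(x_0,\xi_0)=0$, with $x_0\in\overline\Omega$ and $|\xi_0|=1$. Take $\varphi(x)=\xi_0\cdot x$ and $w=h^{t/(2t+1)}$, so that $kw=1/w$. By the cone condition, $\Omega$ contains a ball of radius $2w$ within $Cw$ of $x_0$. On that ball, $|p(x,\xi_0)|\le Cw=C/(kw)$. Apply Lemma D.1 with $S=\overline\Omega$ and $j=1$.

**Proof of Theorem 4.3(b).** Fix a closed cube $S$ of side at most one inside the given open set. Divide it into $\lceil(j+\#Y)^{1/d}\rceil^d$ equal cubes. At least $j$ of them have no point of $Y$ in their interior. Their inscribed balls have radius $2w$, where $w\asymp(j+\#Y)^{-1/d}$.

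If $w\ge h$, Lemma D.1 and $M\asymp h^{-d}$ give (4.3). If $w<h$, then $j+\#Y\ge cM$, and (4.3) holds after enlarging $C$. ∎

### D.4. Proof of Theorem 4.4

Put $k=h^{-t/(t+\tau)}$. Then
$$k^\tau=(kh)^{-t}=h^{-t\tau/(t+\tau)}.$$

*Upper bound.* Let $\|f\|_t\le1$, and let $f_1$ be the part of its extension with frequencies $|\xi|\le k$. Fix $\chi\in C_c^\infty(\mathbb R^d)$ equal to one on $\Omega$. Apply Theorem C.1 to $L$, with $\zeta=1$ on a sufficiently large ball, and put $u=(\zeta\mathcal E)*(\chi f_1)$.

Then $Lu=f_1$ on $\Omega$. Since $\widetilde P(\xi)\ge c(1+|\xi|)^{r-\tau}$,
$$
\|u\|_s\le C\|f_1\|_{H^{t+\tau}(\mathbb R^d)}\le Ck^\tau,\qquad h^{-t}\|f-Lu\|_0\le C(kh)^{-t}.
$$
Thus $\Lambda(h)\le Ck^\tau$, and Theorem 4.2 gives the upper bound.

*Lower bound.* There is nothing to prove if $\tau=0$, so let $\tau>0$. Choose $\xi$ with $|\xi|=k$ and $\widetilde P(\xi)\le Ck^{r-\tau}$. Fix $\psi\in C_c^\infty(\Omega)$ with $\|\psi\|_0=1$, and put $f=e^{\mathrm i\xi\cdot x}\psi$. Then $\|f\|_{l,k}\le C_l$ for every $l$.

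By Leibniz' rule, $L^*f=e^{\mathrm i\xi\cdot x}\psi_1$, where $\psi_1$ is a combination of the functions $D^\gamma\psi$, $|\gamma|\le r$, with coefficients $O(\widetilde P(\xi))$. Peetre's inequality gives
$$
\|L^*f\|_{H^{-s}(\mathbb R^d)}\le Ck^{-s}\|\psi_1\|_{H^s(\mathbb R^d)}\le Ck^{-t-\tau}=Ch^t.
$$
Since $kh\to0$, (D.2) gives $\|[f]\|_\Theta\ge ch^{-t}$.

For $m\le h^{-\beta}$ we have $R\to0$, so case (ii) of Proposition C.2 applies for arbitrary $\phi_\partial$. By (C.4), $q(f)\le Cm^rk^t$. Finally, (D.1) yields
$$\kappa_m\ge c\,m^{-2r}(kh)^{-2t}=c\,m^{-2r}h^{-2t\tau/(t+\tau)}.\qquad∎$$
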